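# Tipping in the Federated Network Effects Game Is PSPACE-Complete, Even with Nearly Equal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Ngo, Zheng, Smith and Wu model participation in federated learning as a network effects game, in which clients repeatedly decide whether the shared model is worth its cost. In their analysis, tipping points determine where the population ends up, and a server can start a federation by paying to cross them. We show that this theory does not extend to the exact best-response dynamic with unequal sample sizes, even for Gaussian mean estimation.

For every $\varepsilon>0$, a population of $M$ clients whose sample sizes agree within a factor $1+\varepsilon$ can simulate a Turing machine on $\Omega(M)$ tape cells with constant slowdown. The sample sizes are polynomial in $M$, and every client strictly improves every coalition. Deciding whether the federation takes off or collapses is therefore PSPACE-complete, and the worst-case convergence time is $2^{\Theta(M)}$.

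For a server that starts from the empty network, we find a sharp threshold. If sample sizes agree within a factor $2$, an initial payment takes full effect within $M$ rounds. At factor $2+\varepsilon$, approximating the minimum payment within a factor $2^M$ is PSPACE-hard.

## 1 Introduction

In federated learning (FL), clients pool what they learn from their local data. Participation has a cost, and its benefit depends on who else participates. A service provider therefore needs to know whether a given federation will grow or fall apart, and whom to pay in order to start one.

Hu et al. (2023) study these questions through a network effects game. When the state of the population is a single number and utilities increase with it, the dynamic iterates a monotone map on a line. Tipping points separate the basins of the stable equilibria, and the server pays only to cross them.

In their main example, mean estimation, the error of a coalition depends on the number of samples and on the sum of the squared sample sizes. With equal sample sizes, these reduce to one number. With unequal sizes, Hu et al. recover a one-dimensional map by letting clients infer a coalition from its expected size. They also propose a protocol in which an oracle tells each client its true utility, and analyze it for utilities that increase with the number of samples and depend on nothing else.

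We ask what that protocol does in the mean estimation problem with unequal sizes. The game has no interaction graph, each client has two parameters, and all clients care about the same scalar error. Nevertheless, its dynamic can carry out any space-bounded computation. **Our contributions** are as follows.

- **Mean estimation (Section 4).** Clients with nearly equal, polynomially bounded sample sizes can simulate a Turing machine, using $O(1)$ clients per tape cell and at most 24 rounds per step. All network effects in these instances are positive. Prediction is PSPACE-complete, and convergence can take $2^{\Omega(M)}$ rounds, which is optimal up to the constant in the exponent.
- **Utility oracle (Section 5).** Prediction is also PSPACE-complete when utilities depend only on the number of samples but some of them decrease with it. Thus neither hypothesis of the oracle analysis can be dropped.
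- **Payment (Section 6).** From the empty network, the minimum payment problem is in NP when sample sizes agree within a factor $2$. It is PSPACE-hard to approximate when they agree within a factor $2+\varepsilon$.

## 2 Related work

**Participation in federated learning.** Donahue and Kleinberg (2021) study stable coalitions for federated mean estimation. Hu et al. (2023) add participation costs and dynamics, and theirs is the work closest to ours. Li et al. (2024, 2026) show that heterogeneous clients can create negative network effects, and design welfare-maximizing mechanisms for that case. Our main theorem shows that difficulties arise before any network effect turns negative. Yi, Niu and Wei (2025) analyze simultaneous myopic updates for clients with equal sample sizes and evenly spaced means, and prove convergence to a neighborhood of an equilibrium. We know of no earlier superpolynomial lower bound for the dynamic studied here.

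**Threshold dynamics.** Threshold models of participation go back to Granovetter (1978). With symmetric interactions, simultaneous updates end in a cycle of length at most two (Goles and Olivos, 1980; Goles-Chacc et al., 1985). Ramazi and Cao (2020) and Ramazi and Roohi (2022) analyze convergence and oscillation in well-mixed populations of coordinating or anticoordinating agents. PSPACE-hardness is known for Hopfield networks (Orponen, 1993), for majority dynamics on directed graphs (Chistikov et al., 2020), and for sink equilibria in several classes of games (Mirrokni and Skopalik, 2009). Those reductions can choose a network, or the strategy sets and payoff tables. In mean estimation, a reduction can choose only one sample size and one cost per client.

We borrow two ideas. Representing a bit by complementary agents, and triggering unanimity when a computation halts, are standard for monotone systems; see Chistikov et al. (2020). Using nested thresholds to overwrite a prefix of a memory is the wiping-out property of the Preisach model of hysteresis (Mayergoyz, 1986).

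## 3 Problem Formulation and Preliminaries

### 3.1 Learning Problem Formulation

There are $M$ clients. Client $i$ has a cost $c_i>0$ and $n_i$ samples from $\mathcal N(\mu_i,1)$. The means $\mu_i$ are independent Gaussians with a common mean, which the clients want to estimate, and variance $\sigma^2$. Throughout, $\sigma^2$ is an arbitrary fixed positive rational.

A non-empty coalition $S$ averages its $N_S=\sum_{j\in S}n_j$ samples. The local averages are independent and unbiased, with variances $\sigma^2+1/n_j$. Hence the mean squared error is

$$E(S)=\frac1{N_S}+\sigma^2\,\frac{\sum_{j\in S}n_j^2}{N_S^2}. \tag{1}$$

Write $S+i$ for $S\cup\{i\}$. The utility gain of client $i$ is $U_i(S)=E(\{i\})-E(S+i)$.

Equation (1) agrees with the local and coalition error lemmas of Hu et al. Their displayed formula for the gain changes one sign when subtracting these errors. We use the actual difference.

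### 3.2 The Participation Dynamic

We use the protocol of Hu et al. (2023, Section 5.1). In each round, a member learns its utility in the current coalition, and a non-member learns the utility it would have after joining. All clients then respond at once:

$$S^{(t+1)}=\{i: U_i(S^{(t)})\ge c_i\}. \tag{2}$$

In mean estimation this condition reads $E(S^{(t)}+i)\le\tau_i$, where $\tau_i=E(\{i\})-c_i$ is the *tolerance* of client $i$.

**Definition 1 (Outcomes).** An *equilibrium* is a fixed point of (2). The dynamic *takes off* if it converges to $[M]$, *collapses* if it converges to $\emptyset$, and *oscillates* if it never reaches an equilibrium.

A family of instances is *polynomially bounded* if the sample sizes, and the numerators and denominators of the costs, are at most $\mathrm{poly}(M)$. Each outcome can be recognized in polynomial space by running (2) for $2^M$ rounds.

Short oscillations occur even in the simplest case. Take two identical clients who each need the other. From $\{1\}$ the dynamic moves to $\{2\}$ and back. The convergence proof of Hu et al. does not meet this example because it evaluates members and non-members at the same number of samples. For (2), their hypotheses give the following consequence of classical results.

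**Proposition 2 (Goles and Olivos, 1980; Goles-Chacc et al., 1985).** *Suppose each $U_i(S)$ is a non-decreasing function of $N_{S+i}$. Then $S^{(t+2)}=S^{(t)}$ after $O(N_{[M]}^2)$ rounds. In mean estimation with equal sample sizes, $O(M^2)$ rounds suffice.*

All proofs are in the appendices.

## 4 Computation in a Mean Estimation Problem

We show that Proposition 2 fails under an arbitrarily small relative difference in sample sizes. Constants in asymptotic notation may depend on $\sigma$, $\varepsilon$ and the simulated machine.

### 4.1 Simulating a Turing Machine

**Theorem 3 (Simulation).** *Fix $\varepsilon>0$ and a deterministic Turing machine with a binary tape. Assign take-off, collapse or oscillation to each halting state. Suppose we are given a configuration on $m$ tape cells, with $m$ sufficiently large, from which the machine never leaves those cells. In polynomial time one can construct a mean estimation instance and a coalition $S^{(0)}$ with the following properties.*

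1. *The instance is polynomially bounded, $M=\Theta(m)$, and $\max_i n_i\le(1+\varepsilon)\min_i n_i$.*
2. *Larger coalitions are always better: $E(T)<E(S)$ whenever $|T|>|S|\ge1$.*
3. *The dynamic simulates each step in at most 24 rounds, representing distinct configurations by distinct coalitions. It reaches no equilibrium while the machine runs. If the machine halts, the dynamic has the assigned outcome.*
4. *The trajectory is unchanged if every cost is perturbed by a sufficiently small inverse polynomial in $M$.*

Informally, let $u_i$ be the rescaled deviation of $n_i$ from a common value. By (1), clients prefer coalitions with more members. Among coalitions with $K$ members, they prefer a smaller value of $q-s^2/K$, where $s=\sum_{j\in S}u_j$ and $q=\sum_{j\in S}u_j^2$.

Our trajectory keeps the number of members fixed and $q$ almost fixed. Members are then satisfied when $|s|$ is large. A non-member $i$ counts its own data, so it is satisfied when $|s+u_i|$ is large. It therefore refuses to join exactly when $s$ lies in a window centered at $-u_i$.

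Different clients have different windows, so the single number $s$ can address them individually. We use this to build a random-access memory. A second group of clients moves $s$ through a prescribed sequence of addresses.

### 4.2 Tipping and Convergence

**Corollary 4.** *For every $\varepsilon>0$, the following hold for instances that are polynomially bounded, have sample sizes within a factor $1+\varepsilon$, and satisfy property 2 of Theorem 3.*

1. *Deciding whether the dynamic takes off is PSPACE-complete, even if it is promised either to take off or to collapse.*
2. *Deciding whether the dynamic converges is PSPACE-complete.*
3. *The longest convergence time and the longest cycle are both $2^{\Theta(M)}$.*

A tipping point predicts the fate of a coalition by comparing a statistic with a threshold. Unless P = PSPACE, no efficiently computable statistic and threshold can do this for unequal sample sizes.

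## 5 Computation with a Utility Oracle

Proposition 2 assumes that utilities are monotone and depend only on the number of samples. Theorem 3 keeps monotonicity and drops the second assumption. We now do the reverse.

**Theorem 5.** *Deciding whether (2) converges is PSPACE-complete for polynomially bounded instances in which each $U_i(S)$ is an affine function of $N_{S+i}$ with slope $1$ or $-1$. This holds even if every client with slope $-1$ has a single sample.*

The construction differs from that of Theorem 3. A client who joins whenever it is out, and leaves whenever it is in, stores one bit: the parity of the rounds in which it participates. High values of the aggregate overwrite a prefix of one row of such clients, and low values overwrite a prefix of a second row. The rows act as two stacks, and the remaining clients supply the finite control.

## 6 The Complexity of Payment

The initial coalition in Theorem 3 is carefully chosen. In the payment problem of Hu et al., the server instead starts from $S^{(0)}=\emptyset$.

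### 6.1 Payment as an Optimization Problem

Consider mean estimation instances in which $[M]$ is an equilibrium, and hence the largest one. Following Hu et al. (2023, Section 6.1), the server may cover a client's entire cost. A *schedule* selects some clients and, for each, a round from which its cost is zero. The payment is the sum of the selected clients' costs.

A schedule *succeeds* if the dynamic takes off. Paying everyone at the start always succeeds. Let OPT be the least payment of a successful schedule.

### 6.2 A Threshold at Ratio Two

Up to ratio two, the usual argument for games with strategic complementarities applies (Milgrom and Roberts, 1990).

**Proposition 6.** *Suppose $\max_i n_i\le2\min_i n_i$. A successful schedule remains successful if all its payments are made at the start. With all payments made at the start, the dynamic converges within $M$ rounds. Hence deciding whether OPT is at most a given budget is in NP.*

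Beyond ratio two, a client can increase the error of a coalition. Clients with roughly twice the typical sample size have small effects of either sign, and these effects are almost additive. This lets us embed the construction behind Theorem 5 in mean estimation and start it with one payment.

**Theorem 7 (Hardness of payment).** *Fix $\varepsilon>0$. The following hold for mean estimation with polynomially bounded sample sizes satisfying $\max_i n_i\le(2+\varepsilon)\min_i n_i$.*

1. *Deciding whether it suffices to pay one given client is PSPACE-complete.*
2. *After such a payment, take-off can require $2^{M^{\Omega(1)}}$ rounds.*
3. *Approximating OPT within a factor $2^M$ is PSPACE-hard.*

The constant two in Proposition 6 is thus optimal. This is unconditional for the convergence bound, and holds for membership in NP unless NP = PSPACE.

## 7 Discussion

The tipping-point theory of Hu et al. relies on reducing a coalition to one number. We have shown that positive network effects and nearly equal sample sizes do not justify that reduction, even qualitatively.

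The aggregation rule matters here. If local averages are weighted by their inverse variances, the error becomes $\big(\sum_{j\in S}(\sigma^2+1/n_j)^{-1}\big)^{-1}$. This is a monotone function of one additive statistic, so the theorem of Goles and Olivos again limits cycles to length two.

Our results are worst-case statements about simultaneous updates. The instances have tuned costs, and their sample sizes are polynomials of high degree. The results do not cover the inferred-coalition dynamic of Hu et al., which is one-dimensional by definition. It remains open whether long trajectories survive cost perturbations comparable to the marginal benefit of one client.

## References

- D. Chistikov, G. Lisowski, M. Paterson and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. *AAAI*, 2020.
- K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.
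- E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 1980.
- E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12, 1985.
- M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology* 83, 1978.
- S. Hu, D. D. Ngo, S. Zheng, V. Smith and Z. S. Wu. Federated learning as a network effects game. arXiv:2302.08533, 2023.
- X. Li, Y. Luo, B. Luo and J. Huang. Social welfare maximization for federated learning with network effects. *MobiHoc*, 2024.
- X. Li, B. Luo, J. Huang and Y. Luo. Mechanism design for federated learning with non-monotonic network effects. arXiv:2601.04648, 2026.
- I. D. Mayergoyz. Mathematical models of hysteresis. *Physical Review Letters* 56, 1986.
- P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58, 1990.
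- V. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. *EC*, 2009.
- P. Orponen. On the computational power of discrete Hopfield nets. *ICALP*, 1993.
- P. Ramazi and M. Cao. Convergence of linear threshold decision-making dynamics in finite heterogeneous populations. *Automatica*, 2020.
- P. Ramazi and M. H. Roohi. Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators. arXiv:2202.00223, 2022.
- L. Yi, X. Niu and E. Wei. Incentive analysis for agent participation in federated learning. arXiv:2503.09039, 2025.

## A Appendix: Monotone Utilities of the Sample Count

**Proof of Proposition 2.** We recall the classical energy argument. Let $x_i^t$ indicate whether $i\in S^{(t)}$. There are integers $\kappa_i\in[0,N_{[M]}]$ such that $x_i^{t+1}=1$ exactly when $\sum_{j\ne i}n_jx_j^t\ge\kappa_i$. Put

$$H_t=\sum_i n_i(\kappa_i-\tfrac12)(x_i^t+x_i^{t+1})-\sum_{i\ne j}n_in_jx_i^{t+1}x_j^t .$$

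Then

$$H_t-H_{t+1}=\sum_i n_i(x_i^{t+2}-x_i^t)\Big(\sum_{j\ne i}n_jx_j^{t+1}-\kappa_i+\tfrac12\Big).$$

Every term with $x_i^{t+2}\ne x_i^t$ is at least $1/2$, and the other terms vanish. Since $|H_t|=O(N_{[M]}^2)$, the first claim follows. With equal sample sizes, utility increases with $|S+i|$, so the same argument applies with unit weights. ∎

## B Appendix: Computation in Mean Estimation

### B.1 Reduction to a variance game

In a *variance game*, client $i$ has a rational *offset* $u_i$, a *level* $k_i\in\{2,\dots,M\}$ and a rational *bound* $b_i$. For a non-empty coalition $T$, let

$$s(T)=\sum_{j\in T}u_j,\qquad q(T)=\sum_{j\in T}u_j^2,\qquad V(T)=q(T)-\frac{s(T)^2}{|T|}.$$

Client $i$ *accepts* $T$ if $|T|>k_i$, or if $|T|=k_i$ and $V(T)\le b_i$. The successor of $S$ is the set of clients $i$ who accept $S+i$.

**Lemma 8.** *Let $D\ge M$ be a sufficiently large integer. Suppose all offsets and bounds are multiples of $1/D$ with absolute value at most $D$. Set $n_i=D^{14}+D^6u_i$. There are positive costs, with numerators and denominators at most $\mathrm{poly}(D)$, such that $E(T)\le\tau_i$ exactly when $i$ accepts $T$. Moreover, $|E(T)-\tau_i|=\Omega(D^{-21})$, and coalitions with more members have strictly smaller error.*

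*Proof.* Let $k=|T|$. We have $\sum_{j\in T}n_j^2=N_T^2/k+D^{12}V(T)$, so

$$E(T)=\frac{\sigma^2}{k}+\frac1{N_T}+\frac{\sigma^2D^{12}V(T)}{N_T^2}.$$

Also $N_T=kD^{14}(1+O(D^{-7}))$, $k\le D$ and $0\le V(T)\le D^3$. Therefore

$$E(T)=e_k\big(V(T)+O(D^{-4})\big),\qquad\text{where}\quad e_k(v)=\frac{\sigma^2+D^{-14}}{k}+\frac{\sigma^2v}{k^2D^{16}}.$$

Set $\tau_i=e_{k_i}(b_i+D^{-3}/2)$.

The error $E(T)$ is within $O(D^{-13})$ of $\sigma^2/k$, and $\tau_i$ is within $O(D^{-13})$ of $\sigma^2/k_i$. Distinct values of $\sigma^2/k$ differ by at least $\sigma^2D^{-2}$. This settles the case $k\ne k_i$ and the last claim.

If $k=k_i$, then $V(T)-b_i$ is a multiple of $1/(kD^2)$. It is therefore either non-positive or at least $D^{-3}$. This gives the equivalence and the stated margin.

Finally, $c_i=\sigma^2+1/n_i-\tau_i$ is positive because $k_i\ge2$, and its numerator and denominator are at most $\mathrm{poly}(D)$. ∎

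We use two kinds of clients. They depend on constants $K$ and $q_0$ fixed in B.4. Consider a coalition $S$ with $|S|=K$, and write $s=s(S)$ and $q=q(S)$.

- A **resident with cut $\theta>0$** has any offset, level $K$ and bound $q_0-\theta^2/K$. If it is outside $S$, it joins. If it is inside, it stays exactly when
$$(s-\theta)(s+\theta)\ge K(q-q_0). \tag{3}$$
- A **visitor with window $(\alpha,\beta)$** has offset $u=-(\alpha+\beta)/2$, level $K+1$ and bound $q_0+u^2-\frac{(\beta-\alpha)^2}{4(K+1)}$. If it is inside $S$, it leaves. If it is outside, it joins exactly when
$$(s-\alpha)(s-\beta)\ge(K+1)(q-q_0). \tag{4}$$

### B.2 A program that reads one sum

We first rewrite the Turing machine as a program on binary *registers* $x_1,\dots,x_C$ with integer weights $w_1,\dots,w_C$. The program can read only $\omega(x)=\sum_\ell w_\ell x_\ell$.

Number the pairs (state, head position) by $f=0,\dots,G-1$, where $G=\Theta(m)$. Each pair $f$ has a flag register of weight $2f$, and only the current flag equals $1$. Each tape position has a symbol register of weight $1$ and a copy register of weight $-1$. Both hold the tape symbol, except that the copy register under the head holds $0$. Thus

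$$\omega(x)=2f+(\text{scanned symbol})\in\{0,\dots,2G-1\}.$$

This value determines the next step, which consists of five writes:

1. write the new symbol to the symbol register under the head;
2. write it to the corresponding copy register;
3. write $0$ to the copy register at the next head position;
4. clear the old flag;
5. set the new flag.

We call this list the *instruction* for $\omega$. For a halting state, the instruction is ALL, NONE or the empty list, according as the assigned outcome is take-off, collapse or oscillation. A step that would leave the tape gets the empty list. Note that $C=\Theta(m)$ and $|w_\ell|=O(m)$.

### B.3 Sites and scripts

Put $L=48G$, $\rho=m^6$ and $A_\ell=6L\ell$. A *site* is a value that $s$ is meant to visit. We choose sites from the following ranges.

| Kind of site | Location |
|---|---|
| exit | $1$ for ALL, $2$ for NONE |
| outer site of register $\ell$ | an integer in $(A_\ell-3L,\ A_\ell-L)$ |
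| inner site of register $\ell$ | an integer in $(A_\ell-L,\ A_\ell+L)$ |
| hub | an integer in $(6L(C+1),\ 6L(C+2))$ |
| reading site for $\omega$ | $\rho+\omega/\rho$ |
| reset | $\rho+2$ |

For each $\omega$ we define a *script*. This is a sequence of sites whose position $0$ is the reading site for $\omega$. For ALL or NONE, the only other entry is the corresponding exit.

For a list of writes, the reading site is followed by a hub. Each write to a register $\ell$ then contributes an inner site of $\ell$, an outer site of $\ell$ and a hub. The script ends with the reset site. We insert an extra hub before an inner site or the reset site whenever needed to ensure that:

- an inner site has even position exactly when the bit to be written is $1$;
- the reset site has odd position.

Each script has at most $2+5\cdot4+2=24$ entries, so there are at most $L$ entries in total. Call a chosen site *active* if it is neither an exit nor the reset site. The ranges are large enough to choose the sites so that **each active site occurs exactly once among all scripts, and the hubs decrease along each script**.

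For an active site $p$, let $p^+$ be the next site in its script. If $p$ is not a reading site, let $\bar p$ be the latest earlier site of the script that exceeds $p$. This is the immediate predecessor, unless $p$ is a hub following an outer site. In that case $\bar p$ is the hub three positions earlier.

### B.4 The population

**Registers.** Register $\ell$ consists of two visitors. The *wide* visitor has window $(A_\ell-3L,A_\ell+3L)$ and offset $-A_\ell$. The *narrow* visitor has window $(A_\ell-L-w_\ell/\rho,\ A_\ell+L-w_\ell/\rho)$ and offset $-A_\ell+w_\ell/\rho$. Normally they participate in alternate rounds. The register holds $1$ if the narrow visitor participates at even times, and $0$ otherwise.

**The spare.** One visitor has window $(6L(C+1),2\rho)$ and offset $u_\circ=-\rho-3L(C+1)$. Replacing the wide visitor of register $\ell$ by the spare changes $(s,q)$ by

$$d_\ell=(u_\circ+A_\ell,\ u_\circ^2-A_\ell^2).$$

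**Switches.** For each active site $p$, define the integer vector

$$g_p=\begin{cases}(p^+-\rho,\,0)-d_\ell&\text{if $p$ is an inner site of register $\ell$,}\\(p^+-\rho,\,0)&\text{otherwise.}\end{cases}$$

For a reading site $p$, use the convention $g_{\bar p}=0$. Define vectors $v_p$, indexed by the active sites, through the triangular system

$$\sum_{j\ge p}v_j=g_p+g_{\bar p}. \tag{5}$$

Subtracting consecutive equations gives $v_p=(O(\rho),O(\rho^2))$. Hence the equation

$$v_p=\big(2(\xi_p+\eta_p),\ -4\rho^2(\xi_p+2\eta_p)\big)$$

has a solution with $\xi_p,\eta_p=O(\rho)$.

Let $\theta_p=p+1/(2\rho)$ for a reading site, and $\theta_p=p+1/2$ for any other active site. *Switch $p$* consists of four clients:

- two residents with cut $\theta_p$ and offsets $-\rho^2-\xi_p$ and $-2\rho^2-\eta_p$;
- two visitors with lower window end $\theta_p$ and offsets $-\rho^2+\xi_p$ and $-2\rho^2+\eta_p$.

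The offsets determine the upper window ends, which exceed $\rho^2$. A switch is *off* if exactly its residents participate, and *on* if exactly its visitors do. Turning it on preserves the number of members and changes $(s,q)$ by exactly $v_p$.

**Latecomers and anchors.** There are four *latecomers*, which are visitors with window $(3/2,2\rho)$. There are three *anchors*, which are residents with cut $5/2$.

Let $S_*$ consist of the anchors, all switch residents and all wide visitors. Two anchors have offset $0$, and the offset of the third is chosen so that $s(S_*)=\rho$. Finally, set $K=|S_*|$ and $q_0=q(S_*)$. No offset depends on $K$ or $q_0$, so the definition is not circular.

There are $\Theta(m)$ clients. All offsets and window ends are multiples of $1/(4\rho^2)$, and all bounds are multiples of $1/(64\rho^4K(K+1))$. All have polynomial magnitude. Lemma 8 therefore applies with $D=\mathrm{poly}(m)$.

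### B.5 Correctness

Call a coalition *regular* if it contains all anchors and no latecomer, every switch is on or off, and one of the following holds.

- It contains exactly one visitor of each register and does not contain the spare.
- One register is *vacant*, meaning that neither of its visitors participates. The coalition contains the spare and exactly one visitor of each other register.

A regular coalition has $K$ members. If $X$ is the set of switches that are on, then

$$(s,q)=(\rho,q_0)+\sum_{p\in X}v_p+\sum_{\ell\text{ vacant}}d_\ell+\sum_{\ell:\text{ narrow visitor in}}\Big(\frac{w_\ell}{\rho},\ \frac{w_\ell^2}{\rho^2}-\frac{2A_\ell w_\ell}{\rho}\Big). \tag{6}$$

The last sum is $O(m^4/\rho)=O(m^{-2})$ in each coordinate, uniformly over all coalitions.

We say that a regular coalition is *at site $r$* in either of two cases.

- The site $r$ is not a reading site, and the terms of (6) other than the last sum add up to $(r,q_0)$.
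- The site $r$ is a reading site, all switches are off, no register is vacant, and $s=r$.

In both cases, $(s,q)=(r,q_0)+O(m^{-2})$.

**Lemma 9.** *At site $r$, a participating resident stays exactly when $r$ exceeds its cut. A non-participating visitor joins exactly when $r$ is outside its window. Consequently every switch remains on or off, and the next set of switches that are on is*

$$X'=\{p\text{ active}:p\ge r\}\setminus X. \tag{7}$$

*Proof.* The right sides of (3) and (4) are $O(1/m)$. The value $s$ is positive and lies on the same side as $r$ of every cut and window end.

Its distance from each of them is at least $1/4$, with one exception. If $r$ and $p$ are both reading sites, we only have $|s-\theta_p|\ge1/(2\rho)$. In that case the other factor on the left of (3) or (4) has absolute value at least $\rho$. So the left sides always have absolute value at least $1/16$, and their signs decide the comparisons.

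A switch that is on turns off, since its visitors leave and its residents join. A switch $p$ that is off turns on if $r<\theta_p$, and otherwise stays off. For a site $r$, the condition $r<\theta_p$ is equivalent to $r\le p$. ∎

**Lemma 10.** *Suppose that at an even time the coalition is regular, all switches are off, no register is vacant, and the registers encode a configuration $x$. Then the dynamic visits the sites of the script for $\omega(x)$ in consecutive rounds. For a list of writes, the hypotheses hold again immediately after the script, with the writes performed. For ALL the dynamic takes off, and for NONE it collapses.*

*Proof.* By (6), initially $s=\rho+\omega(x)/\rho$, so the coalition is at the correct reading site. We proceed by induction along the script. Suppose it has been followed up to an active site $p$. We determine the next coalition using Lemma 9.

*Registers and regularity.* At every active site, the anchors stay and the latecomers remain out. At a hub or reading site, the spare remains out and the two visitors of every register exchange places. This preserves the stored bits.

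Suppose an inner site of register $\ell$ is visited at time $t$. It lies in both windows of $\ell$. The participating visitor of $\ell$ leaves and the other does not join. The spare joins, so $\ell$ is vacant at time $t+1$.

The following outer site lies in the wide window of $\ell$ but outside the narrow one. There the narrow visitor joins, the wide visitor remains out, and the spare leaves. Thus the narrow visitor participates at time $t+2$, and the register holds $1$ exactly when $t$ is even. This is the required bit. All other registers alternate normally in both rounds.

In every case the next coalition is regular. It has a vacant register exactly when $p$ is an inner site.

*The next site.* Let $X_p$ be the set of switches that are on in the round after $p$ is visited. For a reading site, put $X_{\bar p}=\emptyset$. We claim that

$$X_p=\{j\text{ active}:j\ge p\}\setminus X_{\bar p}. \tag{8}$$

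This is (7) if $p$ is a reading site or $\bar p$ is its immediate predecessor. Otherwise, exactly two sites lie between $\bar p$ and $p$ in the script, and both are smaller than $p$. By (7), every switch $j\ge p$ changes state at each of them. The two changes cancel, so (8) holds in this case too.

By (7), every element of $X_{\bar p}$ is at least $\bar p$, and hence at least $p$. Inductively, $\sum_{j\in X_{\bar p}}v_j=g_{\bar p}$. Equations (5) and (8) then give

$$\sum_{j\in X_p}v_j=(g_p+g_{\bar p})-g_{\bar p}=g_p.$$

By (6) and the definition of $g_p$, the next coalition is at $p^+$. This identity is exact, so no error accumulates.

*The end of the script.* At the reset site, all switches turn off by (7), and the other clients behave as at a hub. The next time is even, as required.

At exit $2$, the switches and registers preserve their numbers of participants. The spare joins and the three anchors leave, which gives $K-2$ members. Every client then evaluates a coalition of at most $K-1$ members and rejects it. The coalition becomes empty and stays empty.

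At exit $1$, the four latecomers join as well, which gives $K+2$ members. From then on every client accepts. ∎

**Proof of Theorem 3.** Choose $S^{(0)}$ to encode the given configuration as in Lemma 10. That lemma shows that the variance game simulates each step in at most 24 rounds. Consecutive sites are distinct, so no equilibrium is reached during the simulation. ALL and NONE produce take-off and collapse. The empty instruction repeats forever and produces oscillation.

Lemma 8 turns this game into a mean estimation instance with the same dynamic. Its sample sizes are $D^{14}(1+O(D^{-7}))$ with $D=\mathrm{poly}(m)$. Properties 1, 2 and 4 follow from that lemma. ∎

**Proof of Corollary 4.** Membership in PSPACE was noted in Section 3. By padding, there is a PSPACE-complete language decided by a fixed machine in linear space, and its tape alphabet can be encoded in binary. Assign take-off to acceptance. Assign collapse to rejection for part 1, and oscillation for part 2.

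For part 3, simulate a binary counter with $\Omega(m)$ bits that either halts with take-off at overflow or wraps around. It passes through $2^{\Omega(m)}=2^{\Omega(M)}$ distinct configurations. The upper bounds hold because there are only $2^M$ coalitions. ∎

## C Appendix: Utility Oracle

An *additive game* has non-zero integer weights $a_i$, an integer $y_0$ and thresholds $\theta_i\in\mathbb Z+\frac12$. Its loss is $y(S)=y_0+\sum_{j\in S}a_j$. The successor of $S$ is $\{i:y(S+i)\le\theta_i\}$.

We simulate deterministic machines with two binary stacks, both initially empty. Each step either pushes a bit determined by the control state, or pops a bit from a non-empty stack and branches on it. Two stacks can simulate a tape, and the input can be built into the control. So acceptance is PSPACE-hard for halting machines whose stack heights are at most a bound $m$ given in unary.

**Lemma 11.** *From such a machine one can construct, in polynomial time, an additive game with polynomially bounded numbers. All positive weights equal $1$, and the full coalition is an equilibrium. Starting from $\emptyset$, the dynamic takes off if the machine accepts and oscillates otherwise. Take-off requires at least as many rounds as the machine takes steps.*

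*Proof.* **Memory.** There are two rows, upper and lower, each with $2m$ memory clients. We will arrange that every memory client changes status in every round, unless it is covered by a *pulse*. At most one pulse occurs per round.

- An upper pulse of depth $r$ makes the first $r$ upper clients non-members in the next round.
- A lower pulse of depth $r$ makes the first $r$ lower clients members in the next round.

A client's *phase* at time $t$ is its membership indicator plus $t$, modulo $2$. Changing status preserves the phase. An upper pulse at time $t$ sets the covered phases to $t+1$ modulo $2$, and a lower pulse sets them to $t$ modulo $2$. So in two rounds, with a pulse in the appropriate one, we can overwrite any prefix of a row's phases with either bit.

A row represents a stack of height $h$ by $2m-2h$ zero phases followed by one pair $(1-b,b)$ for each stored bit $b$, top first. To push $b$, overwrite the prefixes of lengths $2m-2h$, $2m-2h-1$ and $2m-2h-2$ with $b$, $1-b$ and $0$, in that order. To pop, overwrite the prefix of length $2m-2h+2$ with $0$ and then wait two rounds. Every operation starts at an even time.

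Let $\kappa_t$ be the number of participating memory clients, and let $\nu_t$ be the number of these in even positions. An intact pair contributes exactly one to $\kappa_t$, whichever bit it holds. For a pop starting at time $t$, the popped bit is $\nu_t-\nu_{t+2}$.

**Labels.** The *label* $\lambda_t$ records the control state, the two stack heights and the round within the current operation. During a pop, it also records the values of $\nu$ from earlier rounds of that pop. There are polynomially many labels, and efficiently computable tables give:

- the pulse at time $t$ and the count $\kappa_t$, from $\lambda_t$;
- the next label $\lambda_{t+1}$, from $(\lambda_t,\nu_t)$.

After rejection, the label alternates between two values with no pulse.

List the labels in the following order: those with lower pulses by decreasing depth, those with no pulse, and those with upper pulses by increasing depth. Give the $k$-th label the position $\pi(\lambda)=(8m+4)k$, and let $\Delta$ be the largest position. The map $(\lambda,\nu)\mapsto\pi(\lambda)-4\nu$, for $0\le\nu\le2m$, is a bijection onto $Y=\{4,8,\dots,\Delta\}$.

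Set $y_0=\pi(\lambda_0)$. Until acceptance, we maintain the invariant

$$y(S^{(t)})=\pi(\lambda_t)-4\nu_t. \tag{9}$$

It holds initially, when the coalition is empty and all phases are zero.

**Memory thresholds.** Let $W=2\Delta$. Memory clients have weight $-W$ in odd positions and $-W-4$ in even positions. By the ordering of labels, each memory client $j$ has a number $\gamma_j\in Y\cup\{0\}$ with the following property. The pulse prescribed at $y\in Y$ covers an upper client $j$ exactly when $y>\gamma_j$, and a lower client $j$ exactly when $y\le\gamma_j$.

Give an upper client the threshold $\gamma_j+a_j+\frac12$. At $y\in Y$, it always leaves if it is a member, and otherwise joins exactly when $y\le\gamma_j$. Give a lower client the threshold $\gamma_j+\frac12$. It always joins if it is a non-member, and otherwise stays exactly when $y\le\gamma_j$. These are the required pulse rules.

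**Control.** For $y=\pi(\lambda)-4\nu$ with next label $\lambda'$, define $F(y)=\pi(\lambda')+W\kappa(\lambda')$, where $\kappa(\lambda')$ is the count determined by $\lambda'$. For an accepting label $\lambda$, put $F(y)=-2W$ instead. If the tables leave a value undefined, put $F(y)=0$. Finally, set $F(\Delta+4)=y_0$.

For each $v\in Y$, add $|F(v)-F(v+4)|$ control clients, each with weight $\operatorname{sign}(F(v)-F(v+4))$ and threshold $v+\frac32$. At $y\in Y$, these clients participate in the next round exactly when $y\le v$, whatever their current status. Their total weight telescopes to $F(y)-y_0$. Hence, before acceptance,

$$y(S^{(t+1)})=F\big(y(S^{(t)})\big)-W\kappa_{t+1}-4\nu_{t+1}=\pi(\lambda_{t+1})-4\nu_{t+1},$$

which proves (9).

**Termination.** Add enough clients of weight $-1$ and threshold $\frac12$ that the full coalition has loss at most $-2W$. They remain out while $y\in Y$.

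Every threshold exceeds $-W-4$, and every weight is at most $1$. So whenever $y\le-2W$, all clients participate in the next round. The full coalition is therefore an equilibrium, and acceptance leads to it. After rejection, the memory clients alternate forever. ∎

**Proof of Theorem 5.** Take the game of Lemma 11. Put $n_i=|a_i|$ and $P=\{i:a_i>0\}$. Exchange the two actions of the clients in $P$, so that a coalition $S$ becomes $\tilde S=S\,\triangle\,P$. Then

$$\sum_{j\in S\setminus\{i\}}a_j=|P\setminus\{i\}|-N_{\tilde S\setminus\{i\}}.$$

Thus $y(S+i)\le\theta_i$ is equivalent to $N_{\tilde S+i}\ge\zeta_i$ for some fixed $\zeta_i\in\mathbb Z+\frac12$.

Give every client cost $1$. Let the utility be $1+N_{\tilde S+i}-\zeta_i$ for $i\notin P$, and $1-N_{\tilde S+i}+\zeta_i$ for $i\in P$. Ties cannot occur. Starting from $P$, the dynamic (2) follows $\tilde S^{(t)}$, so it converges exactly when the machine accepts. ∎

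## D Appendix: Payment

**Proof of Proposition 6.** Let $S\ne\emptyset$ and $i\notin S$. Write $E(S)=R/N_S^2$, where $R=\sum_{j\in S}n_j(1+\sigma^2n_j)$. The ratio assumption gives $1+\sigma^2n_i\le2R/N_S$. Therefore

$$R+n_i(1+\sigma^2n_i)\le R\Big(1+\frac{2n_i}{N_S}\Big)<R\Big(1+\frac{n_i}{N_S}\Big)^2,$$

and so $E(S+i)<E(S)$.

The update (2) is thus monotone in both the current coalition and the set of paid clients. Advancing all payments to the start can only enlarge each coalition of the trajectory. With a fixed paid set, $\emptyset=S^{(0)}\subseteq S^{(1)}$ implies $S^{(t)}\subseteq S^{(t+1)}$ for all $t$. The dynamic therefore converges within $M$ rounds, and the paid set is a polynomially checkable certificate. ∎

**Proof of Theorem 7.** Take the additive game of Lemma 11. Let $D$ be a sufficiently large integer of polynomial size that bounds $\sum_j|a_j|$ and every $|\theta_i-y_0|$. It then also bounds the number of clients in that game.

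*Sample sizes.* Add a set $\mathcal B$ of $B=D^6$ *base* clients, each with $n=D^5$ samples. Give client $j$ of the additive game $n_j=2n+D^2a_j$ samples. The ratio of any two sample sizes is at most $2+D^{-2}$.

Let $S$ be any set of non-base clients. Put $Z=\sum_{j\in S}n_j=O(D^6)$ and $N=Bn+Z=D^{11}(1+O(D^{-5}))$. By (1),

$$E(\mathcal B\cup S)-E(\mathcal B)=\frac{\sigma^2}{N^2}\left(\sum_{j\in S}n_j(n_j-2n)-\frac{Z^2}{B}-\frac{ZN}{\sigma^2Bn}\right).$$

The first term in parentheses is $2D^7\sum_{j\in S}a_j+D^4\sum_{j\in S}a_j^2$. Its second part is $O(D^6)$, as are the other two terms. Hence, uniformly in $S$,

$$E(\mathcal B\cup S)=E(\mathcal B)+2\sigma^2D^{-15}\big(y(S)-y_0+O(1/D)\big). \tag{10}$$

*Costs.* Give each non-base client the tolerance

$$\tau_i=E(\mathcal B)+2\sigma^2D^{-15}(\theta_i-y_0).$$

Losses and thresholds in the additive game differ by at least $1/2$. By (10), as long as all base clients participate, the non-base clients make exactly the same decisions as in that game. Their tolerances are $O(D^{-6})$, so their costs exceed $\sigma^2/3$.

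One base client, the *founder*, has cost $\delta\in(0,\sigma^2/3]$. Every other base client has cost $\sigma^2/3$. In any coalition containing $\mathcal B$, each base client has gain $\sigma^2-o(1)$ and stays. In particular, the full coalition is an equilibrium.

*Paying the founder.* Nobody joins the empty network unpaid. Suppose only the founder is paid, in any round. The next coalition consists of the founder alone.

Every other base client then sees a gain of $(\sigma^2+1/n)/2$ and joins. The founder stays, since its cost is now zero. No non-base client joins, because every two-client coalition has error at least $\sigma^2/2$. The coalition is now exactly $\mathcal B$.

From here the dynamic follows the additive game from $\emptyset$. It takes off exactly when the machine accepts, which proves part 1. Simulating a counter that accepts at overflow proves part 2.

For part 3, take $\delta=2^{-M}\sigma^2/4$, written in binary. If the machine accepts, then $\mathrm{OPT}=\delta$. If it rejects, every successful schedule pays some client other than the founder, so $\mathrm{OPT}\ge\sigma^2/3>2^M\delta$. An algorithm that returns a value between OPT and $2^M\cdot\mathrm{OPT}$ distinguishes the two cases. ∎
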